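\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remarkTheo}{Remark}
\newenvironment{remark}{\begin{remarkTheo}}{\hfill$\square$\end{remarkTheo}}

\title{\LARGE \bf A Convexity Threshold for Traffic Observers using Probe Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The density between two Probe Vehicles (PVs) can be estimated by a copy of the viscous traffic model whose boundaries follow the PVs. The existing analysis of this observer treats the affine speed law and rests on a bound on the distance between the PVs. We determine how far it extends among smooth speed laws with negative slope and uniformly concave flow, for densities bounded away from zero. The distance is bounded for every initial density if and only if the speed law is convex. The same condition characterizes exponential stability of the observer, uniformly in its starting time. For each non-convex law, we construct an initial density of arbitrarily small oscillation for which the distance grows like $\gamma\log t$, where $\gamma$ is the viscosity. So does the settling time of an observer started at suitable times $t$. This order of growth is optimal.
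\end{abstract}

\section{Introduction}

Vehicles that report their position and the surrounding density are a cheap source of traffic data \cite{herrera}. They overtake the density waves, so each of them measures what the following one is about to meet. For the inviscid model, this leads to a reconstruction in finite time \cite{dellemonache}.

Barreau, Selivanov and Johansson \cite{bsj} introduced a dynamic observer for the viscous model, posed between two consecutive PVs. They consider the Greenshields speed law $V(\rho)=v_f(1-\rho)$. Their Lemma~2 states that the distance between the PVs has a bound $d_M$, and their Theorem~1 gives exponential stability when matrix inequalities involving $d_M$ are feasible. The argument for the lemma uses the Cole--Hopf transformation, which is specific to this law. Other models are left as future work.

The same coupling of a viscous equation with PVs has since been used with general concave flows, for instance when the speed law is identified from data \cite{barreau2021}. That work and more recent ones \cite{baloul,betancur} develop learning methods. Vehicle paths for general flows are studied in \cite{colombo,dashti,fjordholm}, mainly without viscosity, and \cite{dashti} proves convergence of the viscous paths on bounded time intervals. For large times, Oleinik's inequality only limits the separation of two paths to a power of $t$, see \cite[Remark~2.8]{dashti}. We know of no time-independent bound, and no counterexample, for a viscous model with a nonlinear speed law.

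One may expect such a bound to hold for every law, since the number of cars between two PVs is constant in the inviscid model. With viscosity, however, a PV slips relative to the other cars whenever it crosses a wave. The aim of this paper is to decide when these slips accumulate. For smooth laws with $V'<0$ and $(\rho V)''<0$, and densities bounded away from zero, the contributions are:
\begin{enumerate}
    \item for every non-convex law, an example in which the distance grows like $\gamma\log t$ and the observer is not uniformly exponentially stable;
    \item upper bounds showing that this order is the worst possible;
    \item for every convex law, a bound on the distance that is independent of time and viscosity, and uniform exponential stability with no matrix inequality.
\end{enumerate}

In the example, two shocks merge next to a PV at each time $2^k\gamma$. Solutions describing one merger were studied by Serre \cite{serre}. Recurrent mergers were obtained for the Burgers equation by Gallay and Scheel \cite[Proposition~1.4]{gallay}, from the Cole--Hopf formula. We borrow their idea, but we have to place the mergers on the path of a PV without such a formula, and to control the distance between two mergers. The main new tool is the identity of Lemma~\ref{lem:identity}. It is combined with an estimate in the manner of Aronson--B\'enilan and Li--Yau \cite{ab,liyau}.

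Section~II presents the model. Section~III recalls the observer and builds a monotone quantity comparable to the distance. The theorems are stated and proved in Section~IV and applied to classical laws in Section~V. Three technical proofs are in the appendices.

\textbf{Notation:} Subscripts $t,x,y$ denote partial derivatives and $f_+=\max(f,0)$. Functions of the density, such as $V'$, are evaluated at $\rho(t,x)$ when no argument is shown. The letter $C$ stands for positive constants that may change from line to line. Unless stated otherwise, they depend only on the speed law and the density range.

\section{Traffic Flow Model}

We use the Lighthill--Whitham--Richards model \cite{lw,richards} with viscosity $\gamma>0$:
\begin{equation}\label{eq:model}
    \rho_t+Q(\rho)_x=\gamma\rho_{xx},\qquad \rho(0,\cdot)=\rho^0,
\end{equation}
where $x\in\R$, $V$ is the speed law and $Q(\rho)=\rho V(\rho)$ is the flow. The following holds throughout.

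\begin{assumption}\label{as}
$I=[\rho_{\min},\rho_{\max}]$ with $0<\rho_{\min}<\rho_{\max}\le1$, and $V\in C^\infty(I)$ satisfies $V'<0$ and $Q''<0$ on $I$.
\end{assumption}

An initial density is \emph{admissible} if it is measurable with values in $I$. Set $\nu=\min_I|V'|$ and $\beta=\min_I|Q''|$. The speed of the cars relative to the characteristics is
\[
    \kappa=V-Q'=-\rho V'\ \ge\ \kappa_0:=\nu\rho_{\min}.
\]

The derivatives $\rho_x$ and $\rho_t$, and the difference of two solutions, all satisfy an equation of the form
\begin{equation}\label{eq:lin}
    f_t+(af)_x=\gamma f_{xx},\qquad |a|\le\max\nolimits_I|Q'|,
\end{equation}
where $a$ is $Q'(\rho)$ or a difference quotient of $Q$. We need three classical facts: parabolic regularity \cite{lsu}, Oleinik's inequality \cite[(2.2)]{gallay} and Aronson's Gaussian bound \cite{aronson}.

\begin{proposition}\label{prop}
Let $\gamma=1$.
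\begin{enumerate}
\item For admissible $\rho^0$, \eqref{eq:model} has a unique solution with values in $I$. It is smooth for $t>0$ and $|\rho_x|\le C(1+t^{-1/2})$. Each derivative is bounded on $t\ge\tau>0$, independently of $\rho^0$. Convergence of the data in $L^1_{\rm loc}$ implies convergence of the solutions in $C^\infty_{\rm loc}((0,\infty)\times\R)$.
\item $\rho_x\ge-1/(\beta t)$.
\item Bounded solutions of \eqref{eq:lin} on $\R$ satisfy
\[
    |f(t,x)|\le C\int_\R e^{-(x-y)^2/C}|f(t-1,y)|\,dy.
\]
If $a$ is smooth with bounded derivatives on $[t-1,t]\times\R$, interior estimates give the same bound for $f_x$ and $f_{xx}$, with $C$ depending on these derivatives.
\end{enumerate}
\end{proposition}

\section{Observer and Preliminaries}

We first state the problem and then collect the estimates on which the theorems rely.

\subsection{Problem statement}

The observers between successive PVs are decoupled, so two PVs are enough. As in \cite{bsj}, they obey
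\[
    \dot x_i(t)=V(\rho(t,x_i(t))),\qquad x_i(0)=x_i^0,
\]
with $x_1^0<x_2^0$. By Proposition~\ref{prop}, the paths are unique and the distance $d(t)=x_2(t)-x_1(t)$ is positive. The observer of \cite{bsj}, started at a time $t_0\ge0$, is
\begin{equation}\label{eq:obs}
\left\{
\begin{array}{ll}
    \hat\rho_t+Q(\hat\rho)_x=\gamma\hat\rho_{xx}, & x_1(t)<x<x_2(t),\\
    \hat\rho(t,x_i(t))=\rho(t,x_i(t)), & i=1,2,
\end{array}
\right.
\end{equation}
for $t>t_0$. We allow any measurable initial guess with values in $I$. The choice made in \cite{bsj} corresponds to
\begin{equation}\label{eq:guess}
    \hat\rho(t_0,\cdot)=\rho(t_0,x_1(t_0)).
\end{equation}
After straightening the boundaries, standard theory \cite{lsu} gives a unique weak solution with values in $I$. The error $\varepsilon=\rho-\hat\rho$ vanishes at the PVs and solves \eqref{eq:lin} with
\begin{equation}\label{eq:drift}
    a=V(\rho)+\hat\rho\,\frac{V(\rho)-V(\hat\rho)}{\rho-\hat\rho}\le V(\rho)-\kappa_0.
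\end{equation}
Let $\|\cdot\|$ and $\|\cdot\|_1$ be the $L^2$ and $L^1$ norms between the PVs. For a given $\rho^0$, the observer is \emph{uniformly exponentially stable} if there are $K,\alpha>0$ such that
\begin{equation}\label{eq:ues}
    \|\varepsilon(t)\|\le Ke^{-\alpha(t-t_0)}\|\varepsilon(t_0)\|
\end{equation}
for all $t\ge t_0\ge0$ and all initial guesses. This is the form of stability that the Lyapunov functional of \cite{bsj} certifies. We ask for which laws $d$ is bounded and \eqref{eq:ues} holds.

\subsection{Preliminaries}

Replacing $\rho(t,x)$ by $\rho(\gamma t,\gamma x)$ and $x_i(t)$ by $x_i(\gamma t)/\gamma$ normalizes the viscosity. \emph{All lemmas and proofs therefore take $\gamma=1$.} We write $p=\rho_x$, and $X(t,y)$, or just $X(t)$, for the path of a PV starting at $y$.

Let $M$ be the cumulative count of cars \cite{newell}, given by $M_x=\rho$, $M_t=p-Q(\rho)$ and $M(0,0)=0$. It solves
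\begin{equation}\label{eq:hj}
    M_t+Q(M_x)=M_{xx}.
\end{equation}
The label $m(t)=M(t,X(t))$ of a PV and the stretching factor $X_y$ satisfy
\begin{equation}\label{eq:slip}
    \dot m=p(t,X),\qquad \partial_t\log X_y=(V'p)(t,X).
\end{equation}
The label of $x_i$ is denoted by $m_i$. Let $\mu=\min(1,\kappa_0/2)$ and, for $t\ge2$,
\[
\begin{aligned}
    A(t,x)&=\int_\R e^{-\mu|x-y|}|p(t-1,y)|\,dy,\\
    E(t,x)&=t^{-1/5}A(t,x)+t^{-6/5}.
\end{aligned}
\]
The first lemma limits the amount of waves that a PV meets. Its proof is in Appendix~\ref{app:waves}.

\begin{lemma}\label{lem:waves}
Every path $X$ satisfies $\int_2^\infty E(t,X(t))\,dt\le C$ and
\begin{equation}\label{eq:log}
    \int_0^t|p(\tau,X(\tau))|\,d\tau\le C\log(2+t).
\end{equation}
\end{lemma}

At each $t>0$, consider the operator $L=\partial_x+\kappa(\rho)$. For bounded $g$, the only bounded solution of $Lf=g$ is
\[
    (L^{-1}g)(x)=\int_{-\infty}^x e^{-\int_y^x\kappa}\,g(y)\,dy.
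\]
Hence $L^{-1}$ preserves signs and $L^{-1}\kappa=1$. Moreover, at any point $x$,
\begin{equation}\label{eq:slow}
    |g|\le e^{\mu|\cdot-x|}\quad\Longrightarrow\quad|L^{-1}g|(x)\le2/\kappa_0.
\end{equation}
Define
\[
    u=L^{-1}(\kappa/\rho),\qquad z=\rho u-1.
\]
The function $u$ is an upstream average of the spacing $1/\rho$, so $1/\rho_{\max}\le u\le1/\rho_{\min}$. The definitions give
\begin{equation}\label{eq:uz}
    Lu=-V',\qquad u_x=V'z,\qquad Lz=up.
\end{equation}
Since $A(t,y)\le e^{\mu|x-y|}A(t,x)$, Proposition~\ref{prop}, \eqref{eq:slow} and \eqref{eq:uz} imply
\begin{equation}\label{eq:A}
    |p|+|p_x|+|z|\le CA,\qquad A\le C\qquad(t\ge2).
\end{equation}

We compare the stretching of the PVs with the change of $u$ along their paths. By \eqref{eq:slip},
\begin{equation}\label{eq:R}
    \partial_t\log\frac{X_y}{u(t,X)}=-\frac Ru,\qquad R:=u_t+Vu_x-V'pu.
\end{equation}

\begin{lemma}[Stretching identity]\label{lem:identity}
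For $t>0$,
\[
    R=L^{-1}(V''B),\qquad B:=z(p_x+\kappa p)-up^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=\partial_t+V\partial_x$. Then $\mathcal D\rho=p_x+\kappa p$ and $(\mathcal Du)_x=\mathcal D(u_x)+V'pu_x$. Applying $\mathcal D$ to $u_x=V'(\rho)(\rho u-1)$ gives
\[
    L(\mathcal Du)=(V''z+V'u)(p_x+\kappa p)+V'^2pz.
\]
From $Lu=-V'$ we also get
\[
    L(V'pu)=(V''p^2+V'p_x)u-V'^2p.
\]
Subtracting yields $LR=V''B+V'p\,[\kappa u+V'(1+z)]$. The bracket is zero because $\kappa u=-V'\rho u$. Finally, $R(t,\cdot)$ is bounded, by the integral formula for $u$ and Proposition~\ref{prop}.
\end{proof}

It remains to find the sign of $B$. The next two lemmas, proved in Appendices~\ref{app:mono} and~\ref{app:general}, show that $B$ is nonnegative up to an error that is integrable along every path.

\begin{lemma}\label{lem:mono}
Let $\rho^0$ be nondecreasing and not constant. For $t>0$, we have $p>0$ and $z>0$. The speed $s=-\rho_t/p$ of the level sets and the ratio $Y=B/p$ satisfy
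\begin{gather}
    s_t+(2s-Q')s_x=s_{xx},\qquad LY=-zs_x,\label{eq:s}\\
    s_x\le\frac1{2t},\qquad B\ge-\frac{p\,L^{-1}z}{2t}.\label{eq:harnack}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:general}
For every admissible $\rho^0$, $B\ge-CE$ on $t\ge2$.
\end{lemma}

\begin{lemma}[Corrected distance]\label{lem:D}
Let $\sigma\in\{-1,1\}$ and suppose that $\sigma V''\ge0$ on a closed interval containing the values of $\rho^0$. Then there is a function $D$ on $[2,\infty)$ with $d/C\le D\le Cd$ and
\begin{equation}\label{eq:D}
    -\sigma\dot D(t)\ge\frac1C\int_{x_1(t)}^{x_2(t)}(\sigma R)_+\,dx.
\end{equation}
\end{lemma}

\begin{proof}
By the maximum principle, $\sigma V''(\rho)\ge0$. Lemmas~\ref{lem:identity} and~\ref{lem:general} and \eqref{eq:slow} give $\sigma R/u\ge-C_1E$ for some $C_1$ depending only on $V$ and $I$. Set
\[
    J(t,y)=\frac{X_y}{u(t,X)}\exp\Big(-\sigma C_1\int_2^tE(\tau,X(\tau,y))\,d\tau\Big).
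\]
By Lemma~\ref{lem:waves}, $X_y/C\le J\le CX_y$. By \eqref{eq:R},
\[
    -\sigma J_t=J\,(\sigma R/u+C_1E)\ge X_y(\sigma R)_+/C.
\]
Take $D(t)=\int_{x_1^0}^{x_2^0}J(t,y)\,dy$.
\end{proof}

\section{The Convexity Condition}

\subsection{Main results}

The answer to the question of Section~III is the following.

\begin{theo}\label{theo:main}
Let Assumption~\ref{as} hold, and fix $\gamma>0$ and $x_1^0<x_2^0$. These statements are equivalent:
\begin{enumerate}
    \item $V$ is convex on $I$;
    \item $d$ is bounded for every admissible $\rho^0$;
    \item the observer \eqref{eq:obs} is uniformly exponentially stable for every admissible $\rho^0$.
\end{enumerate}
\end{theo}

It follows from two quantitative statements.

\begin{theo}[General bounds]\label{theo:upper}
Under Assumption~\ref{as}, there are $C,\alpha>0$, depending only on $V$ and $I$, such that for all $\gamma>0$, admissible $\rho^0$ and $t\ge t_0\ge0$:
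\begin{enumerate}
\item $d(t)\ge(2+t/\gamma)^{-C}d(0)$ and
\begin{equation}\label{eq:dlog}
    d(t)\le\frac{\rho_{\max}}{\rho_{\min}}\,d(0)+C\gamma\log(2+t/\gamma);
\end{equation}
\item $d(t)\le Cd(t_0)$ if $V$ is convex on $I$, and $d(t)\ge d(t_0)/C$ if $V$ is concave on $I$;
\item for every initial guess with values in $I$,
\begin{equation}\label{eq:decay}
    \|\varepsilon(t)\|\le Ce^{[Cd(t_0)-\alpha(t-t_0)]/\gamma}\,\|\varepsilon(t_0)\|.
\end{equation}
\end{enumerate}
\end{theo}

\begin{theo}[Counterexample]\label{theo:lower}
Under Assumption~\ref{as}, let $b\in(\rho_{\min},\rho_{\max})$ with $V''(b)\ne0$. For every small enough $h>0$ there is $c>0$ with the following property. Given $\gamma>0$ and $x_1^0$, there is a piecewise constant $\rho^0$ with values in $\{b-h,b,b+h\}$ such that, for every $x_2^0>x_1^0$:
\begin{enumerate}
\item If $V''(b)<0$, then $d(t)\ge c\gamma\log(t/\gamma)$ for all large $t$. Moreover, for all large integers $k$, the observer started at $t_k=2^k\gamma$ from \eqref{eq:guess} satisfies
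\begin{equation}\label{eq:stuck}
    \|\varepsilon(t)\|\ge c\|\varepsilon(t_k)\|>0,\quad 0\le t-t_k\le c\gamma k.
\end{equation}
\item If $V''(b)>0$, then $d(t)\le\gamma(t/\gamma)^{-c}$ for all large $t$.
\end{enumerate}
\end{theo}

Indeed, if $V$ is convex, then $d\le Cd(0)$ and \eqref{eq:decay} gives \eqref{eq:ues}. Otherwise $V''(b)<0$ at an interior point. Then Theorem~\ref{theo:lower} makes $d$ unbounded, and \eqref{eq:stuck} contradicts \eqref{eq:ues} as $k\to\infty$. This proves Theorem~\ref{theo:main}.

\begin{remark}
In the same way, $\inf_td(t)>0$ for all admissible data if and only if $V$ is concave. Under Assumption~\ref{as}, affine laws are thus the only ones for which PVs can neither separate indefinitely nor cluster.
\end{remark}

\begin{remark}
If $V'(b)<0$ and $V''(b)<0$, then $Q''(b)<0$, so Assumption~\ref{as} holds on a small interval around $b$. The counterexample therefore applies even when the flow is not concave elsewhere.
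\end{remark}

\subsection{Proof of Theorem~\ref{theo:upper}}

We have $\rho_{\min}d\le m_2-m_1\le\rho_{\max}d$ and $d=\int_{x_1^0}^{x_2^0}X_y\,dy$. Item~1 then follows from \eqref{eq:slip} and \eqref{eq:log}. These relations also show that $d(t)/d(0)\in[1/C,C]$ for $t\le2$. For $t\ge2$, the function $D$ of Lemma~\ref{lem:D} is nonincreasing if $V$ is convex and nondecreasing if $V$ is concave. This gives item~2.

For item~3, extend the coefficient $a$ of \eqref{eq:drift} by $Q'(\rho)$ outside $[x_1(t),x_2(t)]$, so that $V-a\ge\kappa_0$ on $\R$. Let $f\ge0$ solve \eqref{eq:lin} on $\R$, starting from $|\varepsilon(t_0)|$ extended by zero. By comparison, $|\varepsilon|\le f$ between the PVs. The bounded function $F(t,x)=\int_x^\infty f(t,y)\,dy$ solves $F_t+aF_x=F_{xx}$.

Set $\lambda=\kappa_0/(2\rho_{\max})$, $\alpha=\lambda\rho_{\min}\kappa_0/4$ and
\[
    G=\|\varepsilon(t_0)\|_1\,e^{\lambda(m_2(t_0)-M)-2\alpha(t-t_0)}.
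\]
By \eqref{eq:hj},
\[
    G_t+aG_x-G_{xx}=\big[\lambda\rho(V-a-\lambda\rho)-2\alpha\big]G\ge0.
\]
At time $t_0$, we have $F\le\|\varepsilon(t_0)\|_1\le G$ for $x\le x_2(t_0)$, and $F=0$ elsewhere. Hence $F\le G$ for $t\ge t_0$.

Oleinik's inequality gives $\lambda\dot m_1\ge-\alpha$ for $t\ge\lambda/(\alpha\beta)$. Using \eqref{eq:log} for earlier times, we get $\lambda(m_1(t_0)-m_1(t))\le C+\alpha(t-t_0)$. Therefore
\[
    \|\varepsilon(t)\|_1\le G(t,x_1(t))\le Ce^{Cd(t_0)-\alpha(t-t_0)}\|\varepsilon(t_0)\|_1.
\]
Now $\|\varepsilon(t_0)\|_1\le e^{d(t_0)}\|\varepsilon(t_0)\|$ by the Cauchy--Schwarz inequality. If $t\ge t_0+1$, restarting $f$ at $t-1$ and using the Gaussian bound gives $\|\varepsilon(t)\|\le C\|\varepsilon(t-1)\|_1$, and \eqref{eq:decay} follows. For $t\le t_0+1$, it follows from
\[
    \frac d{dt}\|\varepsilon\|^2=2\int_{x_1}^{x_2}(a\varepsilon\varepsilon_x-\varepsilon_x^2)\,dx\le C\|\varepsilon\|^2.
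\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{theo:lower}}

Take $x_1^0=0$ and $t_k=2^k$. Let $\sigma$ be the sign of $V''(b)$ and $\kappa_b=\kappa(b)$. Choose $h$ so small that $[b-h,b+h]\subset I$ and, on this interval,
\begin{equation}\label{eq:h}
    \sigma V''>0,\qquad|Q'-Q'(b)|\le\kappa_b/20.
\end{equation}
In this proof, constants may also depend on $b$ and $h$.

\emph{Step 1: a family of initial densities.} Let $r$ range over $\{b-h,b,b+h\}$. The function
\[
    H(t,x)=\max_r\,\{rx-Q(r)t\}
\]
is the count of cars for two inviscid shocks that merge at the origin. For a label $n_k$ to be chosen, put $\xi_k=V(b)t_k$ and
\[
    H_k(t,x)=n_k+H(t-t_k,x-\xi_k).
\]
A direct computation gives
\[
    H_k(0,y)=by+n_k+h\dist(y,[\theta_-t_k,\theta_+t_k]),
\]
where $\theta_\pm=V(b)\mp(Q(b\pm h)-Q(b))/h$. By \eqref{eq:h} and concavity, $0.95\kappa_b\le\theta_-<\kappa_b<\theta_+\le1.05\kappa_b$.

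By \eqref{eq:log}, there is $C_0$ such that $|m_1(t_k)|\le C_0k$ for all $k\ge1$ and all admissible data. Fix $k_0\ge1$ with $C_0k\le h\kappa_bt_k/100$ for $k\ge k_0$. For $n=(n_k)$ in $\mathcal K=\prod_{k\ge k_0}[-C_0k,C_0k]$, define
\[
    M^0(y)=\min\Big\{by+hy_+,\ \inf_{k\ge k_0}H_k(0,y)\Big\}.
\]
Then $M^0(y)=by$ for $y\le0$. We claim that
\begin{equation}\label{eq:window}
    M^0=H_k(0,\cdot)\ \text{ on }W_k=[0.9\kappa_bt_k,\,1.1\kappa_bt_k].
\end{equation}
To see this, take $y\in W_k$, subtract $by$ from each term of the minimum and divide by $h\kappa_bt_k$. The term of index $k$ is at most $0.11$. The terms of smaller index are at least $0.9-0.525-0.005=0.37$, those of larger index are at least $2(0.94)-1.1=0.78$, and the first term is at least $0.9$.

Let $\rho^0=(M^0)'$. This density equals $b$ for $y<0$ and then repeats the cycle $b+h$, $b-h$, $b$. Its jumps are locally finite, and each jump position depends continuously on at most two of the $n_k$. The corresponding count $M$ starts from $M^0$.

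\emph{Step 2: the viscous solution follows the mergers.} We show that there is $c_0>0$ such that, for $n\in\mathcal K$ and $k\ge k_0$,
\begin{equation}\label{eq:close}
    |M-H_k|\le C\quad\text{if }|t-t_k|+|x-\xi_k|\le c_0t_k.
\end{equation}
Write $H_k=\max_r\ell_r$, where $\ell_r$ is the affine solution of \eqref{eq:hj} with slope $r$ that enters $H_k$. Let
\[
    \bar M=\frac2\beta\log\sum_re^{\beta\ell_r/2}.
\]
Denote by $\langle\cdot\rangle$ the average over $r$ with weights proportional to $e^{\beta\ell_r/2}$. Since $Q''\le-\beta$,
\begin{multline*}
    \bar M_t+Q(\bar M_x)-\bar M_{xx}\\
    =Q(\langle r\rangle)-\langle Q(r)\rangle-\tfrac\beta2\big(\langle r^2\rangle-\langle r\rangle^2\big)\ge0.
\end{multline*}
As $M\le H_k\le\bar M$ at $t=0$, comparison gives $M\le\bar M\le H_k+(2/\beta)\log3$ everywhere.

For the other direction, fix $r$ and let $g=\ell_r-M$. By concavity,
\[
    g_t-g_{xx}=Q(M_x)-Q(r)\le-Q'(r)g_x.
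\]
Thus $g(t,x)$ is at most the average of $g(0,\cdot)$ under the Gaussian law with mean $y_*=x-Q'(r)t$ and variance $2t$. If $c_0\le1/2$ is small enough, \eqref{eq:h} gives $|y_*-\kappa_bt_k|\le0.07\kappa_bt_k$ in the region of \eqref{eq:close}. The function $g(0,\cdot)$ is $2h$-Lipschitz, and it is nonpositive on $W_k$ by \eqref{eq:window}. Hence
\[
    g(0,y)\le2h\big(|y-y_*|-0.03\kappa_bt_k\big)_+\le C(y-y_*)^2/t_k,
\]
and $g(t,x)\le C$. Taking the maximum over $r$ proves \eqref{eq:close}.

\emph{Step 3: placing the mergers on the PV.} The map $n\mapsto(m_1(t_k))_{k\ge k_0}$ sends $\mathcal K$ into itself. It is continuous for the product topology. Indeed, coordinatewise convergence of $n$ gives convergence of $\rho^0$ in $L^1_{\rm loc}$, and hence of the solutions. The paths $x_1$ converge locally uniformly, by the Arzel\`a--Ascoli theorem and uniqueness. Then $m_1(t_k)=\int_0^{t_k}p(t,x_1(t))\,dt$ converges by dominated convergence.

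Since $\mathcal K$ is compact and convex, the Schauder--Tychonoff theorem provides a fixed point. We use the corresponding $\rho^0$ from now on. It satisfies
\[
    M(t_k,x_1(t_k))=n_k=H_k(t_k,\xi_k).
\]
Together with \eqref{eq:close} and $M_x\ge\rho_{\min}$, this yields
\begin{equation}\label{eq:near}
    |x_1(t_k)-\xi_k|\le C.
\end{equation}

\emph{Step 4: each merger has a definite effect.} We claim that there is $\delta>0$ such that, for all large $k$,
\begin{gather}
    \sigma R\ge\delta\ \text{ if }0\le t-t_k\le1,\ |x-x_1(t)|\le1,\label{eq:gain}\\
    \rho(t_k,x_1(t_k))\le b+h-\delta.\label{eq:inside}
\end{gather}
By \eqref{eq:close} and Proposition~\ref{prop}, every subsequence of $M(t_k+\cdot,\xi_k+\cdot)-n_k$ has a further subsequence converging in $C^\infty_{\rm loc}(\R^2)$. The limit $M^\infty$ solves \eqref{eq:hj} and
\begin{equation}\label{eq:limit}
    |M^\infty-H|\le C\quad\text{on }\R^2.
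\end{equation}
By dominated convergence in the formula for $L^{-1}$, the translates of $u$, $B$ and $R$ converge locally uniformly to the same quantities for $\rho^\infty=M^\infty_x$. In view of \eqref{eq:near}, it suffices to prove that every such limit satisfies $\rho^\infty<b+h$ and $\sigma R>0$ everywhere. In the rest of this step, all quantities refer to $\rho^\infty$.

By Oleinik's inequality, $\rho^\infty(t,\cdot)$ is nondecreasing. By \eqref{eq:limit}, its limits at $\pm\infty$ are $b\pm h$. Apply Lemma~\ref{lem:mono} from an initial time tending to $-\infty$. We obtain $p>0$, $z>0$, $s_x\le0$ and $Y\ge0$. In particular, $\rho^\infty<b+h$.

Suppose that $s_x$ vanishes somewhere at a time $t_*$. Differentiating \eqref{eq:s} gives a linear homogeneous parabolic equation for $s_x$ with locally bounded coefficients. By the strong maximum principle, $s_x=0$ for $t\le t_*$. Then $s$ is constant there by \eqref{eq:s}, so $\rho^\infty$ is a travelling wave $\Phi(x-st)$ with $\Phi(\pm\infty)=b\pm h$.

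For $t<0$, however, $H(t,\cdot)$ has slope $b$ on an interval of length $(\theta_+-\theta_-)|t|$. One half of this interval lies entirely on one side of the point $st$. As $t\to-\infty$, the mean of the travelling wave over that half approaches the set $\{b-h,b+h\}$, whereas \eqref{eq:limit} forces it to tend to $b$. This is a contradiction.

Hence $s_x<0$, and $Y_x+\kappa Y>0$ by \eqref{eq:s}. A zero of $Y\ge0$ would also be a zero of $Y_x$, so $Y>0$. Thus $B=pY>0$, and $\sigma R>0$ by Lemma~\ref{lem:identity} and \eqref{eq:h}. The claim is proved.

\emph{Step 5: the distance.} By Lemma~\ref{lem:D}, $-\sigma\dot D\ge0$ for $t\ge2$. By \eqref{eq:gain}, there is $c_1>0$, independent of $x_2^0$, such that for large $k$,
\[
    -\sigma\dot D\ge c_1\min(D,1)\quad\text{on }[t_k,t_k+1].
\]
If $\sigma=-1$, then $D$ exceeds $1$ after finitely many of these intervals and gains at least $c_1$ on each later one. If $\sigma=1$, then $D$ eventually falls below $1$ and is multiplied by at most $e^{-c_1}$ on each later one. There are $\log_2t+O(1)$ such intervals before time $t$, and $D$ is comparable to $d$. Both estimates on $d$ follow.

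\emph{Step 6: the observer.} Let $\sigma=-1$ and $d_k=d(t_k)$. By Step~5 and \eqref{eq:dlog}, $k/C\le d_k\le Ck$ for large $k$. Hence \eqref{eq:close} and \eqref{eq:near} give
\[
    |M(t_k,x)-n_k-(b+h)(x-\xi_k)|\le C
\]
between the PVs. Fix a smooth $\phi\ge0$ with support in $[1/3,2/3]$ and integral $1$, and set $\phi_k(x)=\phi((x-x_1(t_k))/d_k)$. Integrating by parts and using \eqref{eq:guess} and \eqref{eq:inside}, we get
\[
    \int\varepsilon(t_k,x)\phi_k(x)\,dx\ge\delta d_k-C.
\]
The PVs have bounded speed, so the support of $\phi_k$ stays between them for a time $d_k/C$. During that time, for large $k$,
\[
    \Big|\frac d{dt}\int\varepsilon\phi_k\,dx\Big|=\Big|\int\varepsilon\,(a\phi_k'+\phi_k'')\,dx\Big|\le C.
\]
Consequently, there is $c_2>0$ such that $\int\varepsilon\phi_k\,dx\ge\delta d_k/2$ for $0\le t-t_k\le c_2d_k$. The Cauchy--Schwarz inequality gives $\|\varepsilon(t)\|\ge\delta\sqrt{d_k}/C$ for these times, while $\|\varepsilon(t_k)\|\le2h\sqrt{d_k}$. This proves \eqref{eq:stuck}. \hfill$\blacksquare$

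\subsection{The limit of small viscosity}

Fix $t$ and let $\gamma\to0$. For every law satisfying Assumption~\ref{as}, \eqref{eq:dlog} gives $\limsup d(t)\le d(0)\rho_{\max}/\rho_{\min}$. Likewise, \eqref{eq:decay} with $t_0=0$ gives $\|\varepsilon(t)\|\to0$ whenever $t>Cd(0)/\alpha$, in agreement with the finite-time results of \cite{dellemonache,bsj}. The convexity condition is therefore invisible in this limit. It appears at every fixed $\gamma>0$, however small, when $t\to\infty$.

\section{Examples and Discussion}

\subsection{Classical speed laws}

Table~\ref{tab} applies Theorem~\ref{theo:main} to common laws. Assumption~\ref{as} requires $\rho_{\max}<2\rho_{cr}$ for the Underwood law and $\rho_{\max}<\sqrt3\rho_{cr}$ for the Drake law.

\begin{table}[h]
\centering
\caption{Laws for which the statements of Theorem~\ref{theo:main} hold.}
\label{tab}
\begin{tabular}{lll}
\hline
Law & $V(\rho)/v_f$ & Condition\\
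\hline
Greenshields & $1-\rho$ & none\\
Greenberg & $-\log\rho$ & none\\
Underwood & $\exp(-\rho/\rho_{cr})$ & none\\
Power, $q>0$ & $1-\rho^q$ & $q\le1$\\
Drake & $\exp(-\rho^2/(2\rho_{cr}^2))$ & $\rho_{\min}\ge\rho_{cr}$\\
\hline
\end{tabular}
\end{table}

The power laws show that the model of \cite{bsj} lies exactly on the threshold: boundedness of the distance and uniform stability are lost for every $q>1$. For the Drake law, they are lost as soon as free-flow densities are allowed.

\subsection{The size of the effect}

The following computation illustrates the mechanism and is not used in the proofs. A PV that crosses a viscous shock from $\rho_l$ to $\rho_r$, moving at speed $s$, changes its label by
\[
    S(\rho_l,\rho_r)=\gamma\int_{\rho_l}^{\rho_r}\frac{dr}{V(r)-s}.
\]
Suppose that the leading PV crosses two separate shocks, which merge before the second PV arrives. For the Greenshields law, $S=(\gamma/v_f)\log(\rho_r/\rho_l)$ is additive, so both PVs slip by the same amount. For $V=v_f(1-\rho^2)$, one finds instead
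\[
    S(0.2,0.5)+S(0.5,0.8)-S(0.2,0.8)\approx0.36\,\gamma/v_f.
\]
With the values $v_f=70$~km/h and $\gamma=3$~km$^2$/h used in \cite{bsj}, one merger adds about $15$~m of jammed traffic between the PVs. The drift is thus slow. By \eqref{eq:decay}, the observer also converges exponentially from each fixed starting time, whatever the sign of $V''$. What fails for a non-convex law is a single guarantee valid for all starting times.

\section{Conclusion}

Among smooth laws with negative slope and uniformly concave flow, and away from vacuum, the bounded distance and the uniform stability considered in \cite{bsj} extend exactly to the convex speed laws. For all other laws in this class, the worst-case distance and settling time grow logarithmically. We have not determined the best constant in front of the logarithm. It also remains open whether a convex speed law is sufficient when the flow has an inflection point.

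\appendices

\section{Proof of Lemma~\ref{lem:waves}}\label{app:waves}

Let $\varphi(\zeta)=\sech(\lambda\zeta)$ with $\lambda=\min(\nu/4,\mu)$, so that $|\varphi'|\le\nu\varphi/4$. Below, $\varphi$ and $\varphi'$ are evaluated at $M(t,x)-m(t)$. Since $\rho_{\min}\le M_x\le1$,
\[
    \Theta(t):=\int_\R\varphi\,dx\in[0,C],\qquad\varphi\ge e^{-\mu|x-X(t)|}.
\]
Using $\partial_x\varphi=\rho\varphi'$ and integrating by parts,
\[
    \dot\Theta=\int_\R\Big[\varphi'p-\Big(V+\frac{\dot m}\rho\Big)\partial_x\varphi\Big]dx=-\int_\R wp\,dx,
\]
where $w=(|V'|+\dot m/\rho^2)\varphi-\varphi'$. By \eqref{eq:slip} and Proposition~\ref{prop}, there is $T_0\ge1$, depending only on $V$ and $I$, such that $-\nu\rho_{\min}^2/4\le\dot m\le C$ for $t\ge T_0$. For these times, $\nu\varphi/2\le w\le C\varphi$. Oleinik's inequality gives $|p|\le p+2/(\beta t)$, and so
\[
    \frac\nu2\int_\R\varphi|p|\,dx\le-\dot\Theta+\frac Ct\qquad(t\ge T_0).
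\]
The left-hand side is at most $C$ on $[1,T_0]$. For $t\ge1$, it is at least $A(t+1,X(t+1))/C$, because $X$ has bounded speed. Integration yields
\[
    \int_T^{2T}A(t,X(t))\,dt\le C\qquad(T\ge2).
\]
Summing over dyadic intervals gives the bound on $E$. It also gives \eqref{eq:log}, by \eqref{eq:A} and $|p|\le C(1+t^{-1/2})$.

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

The strong maximum principle gives $p>0$, hence $z=L^{-1}(up)>0$. By \eqref{eq:model}, $p_x=(Q'-s)p$. Both $p$ and $sp=-\rho_t$ solve \eqref{eq:lin} with $a=Q'$, so their ratio satisfies $s_t+Q's_x=s_{xx}+2(p_x/p)s_x$. This is the first equation of \eqref{eq:s}.

Next, $p_x+\kappa p=(V-s)p$, so $Y=z(V-s)-up$. By \eqref{eq:uz},
\[
\begin{aligned}
    Y_x={}&(up-\kappa z)(V-s)+z(V'p-s_x)\\
    &-V'zp-up(Q'-s)\\
    ={}&-\kappa Y-zs_x,
\end{aligned}
\]
which is the second equation.

To prove \eqref{eq:harnack}, first replace $\rho^0$ by its convolution with $(\pi\eta)^{-1}\sech(\cdot/\eta)$, where $\eta>0$. Then $|p_x|\le p/\eta$ at $t=0$, so $|\rho_t|\le K_\eta p$ at $t=0$ for some constant $K_\eta$. By comparison in \eqref{eq:lin}, this persists for $t>0$, and $s$ is bounded. Interior gradient estimates for \eqref{eq:s} show that $\omega=s_x$ is bounded on $t\ge\tau$, for each $\tau>0$. It solves
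\[
    \omega_t+(2s-Q')\omega_x+2\omega^2+|Q''|p\,\omega=\omega_{xx}.
\]
The function $1/(2(t-\tau))$ is a supersolution that blows up at $t=\tau$. Comparison and the limit $\tau\to0$ give $s_x\le1/(2t)$. Since $Y(t,\cdot)$ is bounded,
\[
    Y=-L^{-1}(zs_x)\ge-L^{-1}z/(2t).
\]
Multiplying by $p$ gives the bound on $B$. Both inequalities pass to the limit $\eta\to0$, by Proposition~\ref{prop} and dominated convergence in the formula for $L^{-1}$.

\section{Proof of Lemma~\ref{lem:general}}\label{app:general}

Fix a point $(t_*,x_*)$. Since $B$ is bounded for $t\ge2$, we may assume $t_*\ge32$. Set $T=t_*^{1/5}\in[2,t_*/2]$, $\eta=t_*^{-3/5}$ and $\Gamma=1+\max_I|Q'|$. We approximate $\rho$ near this point by a monotone solution $\bar\rho$ started at time $t_*-T$.

On the window $|x-x_*|\le(\Gamma+1)T$, let $\bar\rho(t_*-T,\cdot)$ be the running maximum of $\rho(t_*-T,\cdot)$ from the left end. Extend it by constants to a continuous nondecreasing function. By Oleinik's inequality, $f=\bar\rho-\rho$ satisfies $|f|\le CT/t_*$ on the window at that time.

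The difference $f$ solves \eqref{eq:lin}, so $|f|$ is a subsolution. The weight
\[
    \psi(t,x)=\min\big\{1,\ e^{\mu(\Gamma(t_*-t)-|x-x_*|)}\big\}
\]
satisfies $\psi_t+a\psi_x+\psi_{xx}\le0$ in distributions, because $|a|+\mu\le\Gamma$ and its corners are concave. Hence $\int\psi|f|\,dx$ is nonincreasing, and
\[
    \int_\R e^{-\mu|x-x_*|}|f(t_*-1,x)|\,dx\le\frac{CT^2}{t_*}+Ce^{-\mu T}\le C\eta.
\]
Since $T\ge2$, the derivatives of both solutions are bounded on $[t_*-1,t_*]$. Proposition~\ref{prop} then gives, at time $t_*$,
\begin{equation}\label{eq:f}
    |f|+|f_x|+|f_{xx}|\le C\eta\,e^{\mu|x-x_*|}.
\end{equation}

Mark with a bar the quantities built from $\bar\rho$. By \eqref{eq:uz}, $|L(\bar u-u)|\le C|f|$. By \eqref{eq:slow}, $\bar u-u$ obeys the bound \eqref{eq:f}, and so does $\bar z-z$.

Write $A_*=A(t_*,x_*)$. The quantity $B$ is a quadratic form in $(z,p,p_x)$ whose coefficients are bounded and Lipschitz in $(\rho,u)$. Using \eqref{eq:A}, we obtain
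\[
    |B-\bar B|(t_*,x_*)\le C\eta(A_*+\eta).
\]
In addition, $|\bar p|+|\bar z|\le C(A_*+\eta)e^{\mu|x-x_*|}$ at time $t_*$. If $\bar\rho$ is constant, then $\bar B=0$. Otherwise, Lemma~\ref{lem:mono} applies with elapsed time $T$. In both cases, by \eqref{eq:slow} for $\bar L$,
\[
    \bar B(t_*,x_*)\ge-C(A_*+\eta)^2/T.
\]
As $A_*\le C$ and $\eta\le1/T$, we conclude that
\[
    B(t_*,x_*)\ge-C(A_*/T+\eta^2)=-CE(t_*,x_*).
\]

\begin{thebibliography}{99}

\bibitem{herrera} J.~C. Herrera and A.~M. Bayen, ``Incorporation of Lagrangian measurements in freeway traffic state estimation,'' \emph{Transp. Res. B}, vol.~44, pp.~460--481, 2010.

\bibitem{dellemonache} M.~L. Delle Monache, T.~Liard, B.~Piccoli, R.~Stern, and D.~Work, ``Traffic reconstruction using autonomous vehicles,'' \emph{SIAM J. Appl. Math.}, vol.~79, pp.~1748--1767, 2019.

\bibitem{bsj} M.~Barreau, A.~Selivanov, and K.~H. Johansson, ``Dynamic traffic reconstruction using probe vehicles,'' in \emph{IEEE Conf. on Decision and Control}, 2020, arXiv:2007.09914.

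\bibitem{barreau2021} M.~Barreau, M.~Aguiar, J.~Liu, and K.~H. Johansson, ``Physics-informed learning for identification and state reconstruction of traffic density,'' arXiv:2103.13852, 2021.

\bibitem{baloul} N.~Baloul, A.~Hayat, T.~Liard, and P.~Lissy, ``Traffic flow reconstruction from limited collected data,'' arXiv:2602.11336, 2026.

\bibitem{betancur} S.~Betancur Giraldo, H.~Nouvel, and M.~Barreau, ``Second-order physics-informed learning of road traffic state using probe vehicles,'' arXiv:2604.07918, 2026.

\bibitem{colombo} R.~M. Colombo and A.~Marson, ``A H\"older continuous ODE related to traffic flow,'' \emph{Proc. Roy. Soc. Edinburgh A}, vol.~133, pp.~759--772, 2003.

\bibitem{dashti} M.~Dashti and D.-L. Duong, ``Stability of particle trajectories of scalar conservation laws and applications in Bayesian inverse problems,'' arXiv:2307.14536, 2023.

\bibitem{fjordholm} U.~S. Fjordholm, O.~H. M{\ae}hlen, and M.~C. {\O}rke, ``The particle paths of hyperbolic conservation laws,'' arXiv:2306.10885, 2023.

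\bibitem{serre} D.~Serre, ``Solutions globales ($-\infty<t<+\infty$) des syst\`emes paraboliques de lois de conservation,'' \emph{Ann. Inst. Fourier}, vol.~48, pp.~1069--1091, 1998.

\bibitem{gallay} T.~Gallay and A.~Scheel, ``Viscous shocks and long-time behavior of scalar conservation laws,'' arXiv:2306.13341, 2023.

\bibitem{ab} D.~G. Aronson and P.~B\'enilan, ``R\'egularit\'e des solutions de l'\'equation des milieux poreux dans $\R^N$,'' \emph{C. R. Acad. Sci. Paris}, vol.~288, pp.~103--105, 1979.

\bibitem{liyau} P.~Li and S.-T. Yau, ``On the parabolic kernel of the Schr\"odinger operator,'' \emph{Acta Math.}, vol.~156, pp.~153--201, 1986.

\bibitem{lw} M.~J. Lighthill and G.~B. Whitham, ``On kinematic waves II. A theory of traffic flow on long crowded roads,'' \emph{Proc. Roy. Soc. London A}, vol.~229, pp.~317--345, 1955.

\bibitem{richards} P.~I. Richards, ``Shock waves on the highway,'' \emph{Oper. Res.}, vol.~4, pp.~42--51, 1956.

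\bibitem{lsu} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.

\bibitem{aronson} D.~G. Aronson, ``Non-negative solutions of linear parabolic equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, pp.~607--694, 1968.

\bibitem{newell} G.~F. Newell, ``A simplified theory of kinematic waves in highway traffic, part I: General theory,'' \emph{Transp. Res. B}, vol.~27, pp.~281--287, 1993.

\end{thebibliography}

\end{document}
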